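# On the price of consistency for generalized S-estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

A generalized S-estimator (GS-estimator) of regression minimizes an M-scale of the pairwise differences of the residuals. Its maximum bias near the breakdown point grows most slowly when the score function is flat at zero. We show that flatness is incompatible with consistency if the error distribution is unrestricted. We consider monotone scores $\chi$ with $1-\chi$ integrable. Every such score that is $o(x^2)$ at zero gives an inconsistent estimator for some mixture of normal errors. If an estimator with 50% breakdown point is consistent for all these mixtures, its maximum bias at the normal model, under a fraction $1/2-\delta$ of contamination, is at least $\delta^{-3/2}/8$ for small $\delta$. This order is attained, whereas the least quartile difference estimator has order $\delta^{-1}\sqrt{\log(1/\delta)}$.

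We then show that the obstruction disappears for triples. We construct an M-scale of the ranges of triples which has a flat score and never decreases when independent noise is added. The resulting estimator has 50% breakdown point and maximum bias of order $\delta^{-1}\sqrt{\log(1/\delta)}$, although with a very large constant. It is root-$n$ consistent for every continuous error distribution, provided that the regressors have a finite nonsingular covariance matrix.

*Running title:* Consistency of GS-estimators

*Key words:* Breakdown point, Explosion rate, Fisher consistency, GS-estimators, Maxbias curve, Positive definite function, Robust regression.

*AMS subject classification:* 62F35.

## 1 Introduction

Suppose that the i.i.d. observations $(y_i,\mathbf x_i)$ satisfy
$$y_i=\alpha_0+\boldsymbol\theta_0'\mathbf x_i+u_i,\qquad i=1,\dots,n,\tag{1}$$
where the error $u_i$ is independent of $\mathbf x_i\in\mathbb R^p$. At a wrong slope $\boldsymbol\theta$, the residual is the error plus the independent term $(\boldsymbol\theta_0-\boldsymbol\theta)'\mathbf x_i$. Minimizing a scale of the residuals is reasonable because this term should make the scale larger.

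For the S-estimators of Rousseeuw and Yohai (1984), the term can never make the scale smaller, as one sees by conditioning on it and minimizing over the intercept. The GS-estimators of Croux, Rousseeuw and Hössjer (1994) use pairwise differences of residuals instead, and gain much efficiency. Their theory (see also Hössjer, Croux and Rousseeuw, 1994) was developed under unimodality assumptions. Without such assumptions the following can happen.

**Example.** The least quartile difference (LQD) estimator minimizes the first quartile of the absolute differences of residuals. Fix any $0<\epsilon<1/2$, let $Z$ be standard normal, and define $s$ by
$$(1-\epsilon)^2P(\sqrt2|Z|<s)=1/4-5\epsilon^2/8.$$
Let the error be standard normal with probability $1-\epsilon$, and equal to $M$ or $M+s$ with probability $\epsilon/2$ each. For large $M$, the difference $D=u_1-u_2$ satisfies
$$1/4-\epsilon^2/8\le P(|D|<s)<1/4,\qquad P(|D|=s)=\epsilon^2/2.$$
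So the quartile at $\boldsymbol\theta_0$ is $s$. With normal regressors, a small change of slope adds a small normal variable to $D$. About half of the mass at $\pm s$ moves inside $(-s,s)$, and the quartile drops. The true slope is a strict local *maximum* of the objective function.

The example is relevant to the choice of the score function. Berrendero (2002) compared GS-estimators through the relative explosion rate of Berrendero *et al.* (1998), which is the limit of the ratio of two maxbias curves at their common breakdown point. He found that scores which are flatter at zero are more globally robust, that LQD is the best of the estimators considered, and that differencing costs at most a factor of about two. We ask how much global robustness is possible if the estimator must remain consistent for all error distributions.

For pairs, the best order of the maxbias at the normal model becomes $(1/2-\epsilon)^{-3/2}$, so differencing costs an infinite factor. Of the five scores compared by Berrendero (2002), only the one ranked last is always consistent. For triples, the order of LQD can be recovered, together with root-$n$ consistency for every continuous error distribution and every design with a finite nonsingular covariance matrix.

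Section 2 deals with pairs and Section 3 with triples. Section 4 contains conclusions, and the Appendix contains the proofs.

## 2 Consistency and global robustness of GS-estimators based on pairs

We first give definitions that cover both sections. Let $R(v_1,\dots,v_m)=\max v_i-\min v_i$. For $m\ge2$ and $0<b<1$, the GS-scale of order $m$ of a random variable $X$ is
$$S(X)=\inf\{s>0:\ E\chi[R(X_1,\dots,X_m)/s]<b\},\tag{2}$$
where the $X_i$ are independent copies of $X$. This is a generalized M-functional in the sense of Serfling (1984), and $m=2$ is the usual case. Throughout the paper the score satisfies

**A1.** *The function $\chi:\mathbb R\to[0,1]$ is even, nondecreasing on $[0,\infty)$ and continuous at zero, with $\chi(0)=0$. The function $k=1-\chi$ satisfies $I=\int_0^\infty k(x)dx<\infty$.*

Let $S_n(\boldsymbol\theta)$ be obtained from (2) by averaging over all subsets of $m$ residuals $y_i-\boldsymbol\theta'\mathbf x_i$. The GS-estimator minimizes $S_n(\boldsymbol\theta)$.

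**Definition 1.** *The estimator is* universally consistent *if $\boldsymbol\theta_0$ is a minimizer of $S(y-\boldsymbol\theta'\mathbf x)$ for all distributions of $u$ and $\mathbf x$ in (1). It is* consistent at normal mixtures *if this holds whenever $\mathbf x$ is standard normal and $u$ is a finite mixture of normals with a common positive variance.*

Universal consistency means that $S(X+Y)\ge S(X)$ for all independent $X$ and $Y$. Our negative results for pairs use only the second, weaker, notion. In the counterexamples that they provide, the estimator almost surely stays away from $\boldsymbol\theta_0$ for large $n$.

The *normal model* $H_0$ has standard normal $u$ and $\mathbf x$, with $\alpha_0=0$ and $\boldsymbol\theta_0=\mathbf 0$. The maxbias $B(\epsilon)$ is the supremum of $\limsup\|\boldsymbol\theta_j\|$ over all distributions $(1-\epsilon)H_0+\epsilon\tilde H$ and all minimizing sequences $\boldsymbol\theta_j$ of the population scale. We write $\delta=1/2-\epsilon$, and $Z,Z_1,Z_2,\dots$ are independent standard normal variables with density $\varphi$. Put
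$$h(s)=Ek[R(Z_1,\dots,Z_m)/s],\qquad h_j(s)=Ek[R(0,Z_1,\dots,Z_j)/s],\qquad h_0=1.$$

**Lemma 1.** *Let $b=1-2^{-m}$ and $0<\epsilon<1/2$. Let $S^+$ and $S^-$ be the respective solutions of*
$$(1-\epsilon)^mh(s)=2^{-m},\qquad (1-\epsilon)^mh(s)+\sum_{j=0}^{m-1}\binom mj(1-\epsilon)^j\epsilon^{m-j}h_j(s)=2^{-m}.\tag{3}$$
*Then $B(\epsilon)=[(S^+/S^-)^2-1]^{1/2}$. In particular, the breakdown point is $1/2$.*

For $m=2$ and compactly supported $k$, this formula is due to Croux *et al.* (1994); see also equation (15) in Berrendero (2002).

We measure the curvature of the score at zero by
$$\gamma=\liminf_{t\downarrow0}\frac{2E\chi(\sqrt tZ)}{t}\in[0,\infty].$$
Thus $\gamma=\chi''(0)$ when this derivative exists, and $\gamma=0$ when $\chi(x)=o(x^2)$. The next theorem shows that, for a consistent estimator, this number controls the score on the whole line.

**Theorem 1.** *Let $m=2$, and suppose that the estimator is consistent at normal mixtures.*

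*(a) Whatever the value of $b$, we have $\gamma>0$.*

*(b) If $b=3/4$ and $\gamma<\infty$, then $\sqrt{1-\chi}$ is Lipschitz with constant $\sqrt{\gamma/2}$.*

*(c) If $b=3/4$, then*
$$\liminf_{\epsilon\to1/2}\ \delta^{3/2}B(\epsilon)>1/8.\tag{4}$$

The scores that are consistent for every $b$ can be described exactly. They show that the exponent in (4) is sharp.

**Theorem 2.** *For $m=2$ the following are equivalent:*

*(i) $1-\chi$ is a characteristic function;*

*(ii) the estimator is universally consistent for every $b$;*

*(iii) the estimator is consistent at normal mixtures for every $b$.*

*The Welsch score $\chi(x)=1-e^{-x^2/2}$ satisfies (i). For this score and $b=3/4$, $\ \delta^{3/2}B(\epsilon)\to(1+2^{-3/2})/4<0.339$.*

The step from (i) to (ii) is a familiar Fourier argument. It is used, for instance, for minimum error entropy regression by Fan *et al.* (2016). The counterexamples behind Theorem 1 are related to the equally spaced atoms that occur in the concentration inequalities of Alon and Yuster (1995).

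Table 1 applies these results to the five scores of Berrendero (2002) and to the Welsch score. Tuning constants do not affect the regression estimator and are omitted.

| Score function | Order of $B(\epsilon)$ | Universally consistent |
|---|---|---|
| Linear, $\min(\lvert x\rvert,1)$ | $\delta^{-2}$ | yes (Theorem 2) |
| Welsch | $\delta^{-3/2}$ | yes (Theorem 2) |
| Tukey, $1-(1-x^2)_+^3$ | $\delta^{-3/2}$ | no (Remark 3) |
| Huber, $\min(x^2,1)$ | $\delta^{-3/2}$ | no (Theorem 1(b)) |
| $\min(x^6,1)$ | $\delta^{-7/6}$ | no (Theorem 1(a)) |
| Jump (LQD) | $\delta^{-1}\sqrt{\log(1/\delta)}$ | no (Theorem 1(a)) |

Table 1: GS-estimators based on pairs, with 50% breakdown point.

**Remark 1.** The least median of squares (LMS) estimator has maxbias of the same order as LQD (Croux *et al.*, 1994). By (4), every universally consistent GS-estimator with $m=2$ and $b=3/4$ has infinite explosion rate relative to LMS.

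## 3 Consistency and global robustness of GS-estimators based on triples

We now take $m=3$ and $b=7/8$. Define
$$k_0(x)=\begin{cases}2-|x|,&|x|\le1,\\ e^{1-|x|},&|x|>1,\end{cases}\qquad \chi_a(x)=1-\min\Big\{1,\frac{k_0(x)}{2-a}\Big\}.\tag{5}$$
The score $\chi_a$ vanishes on $[-a,a]$. By Theorem 1 it would give an inconsistent estimator if applied to pairs.

**Theorem 3.** *Let $0<a\le10^{-16}$, and let $S$ be the scale (2) with $m=3$, $b=7/8$ and $\chi=\chi_a$. For all independent real random variables $X$ and $Y$,*
$$S(X+Y)\ge S(X).$$
*The inequality is strict if $S(X)>0$ and $Y$ is not constant.*

The third point matters for the following reason. Noise can increase the contribution to $Ek$ of two points in different clusters. With pairs, this must be offset by points of the same cluster moving apart, which a flat score does not notice. A triple drawn from two clusters has two points in the same cluster. When they move apart, the range of the triple grows, and this happens where the score is no longer flat.

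The consequences for regression are as follows.

**Theorem 4.** *Consider the GS-estimator based on the scale of Theorem 3.*

*(a) It is universally consistent. The minimizer $\boldsymbol\theta_0$ is unique if $P(u_1=u_2=u_3)<1/8$ and $\mathbf x$ is not concentrated on a hyperplane.*

*(b) Suppose that $P(u_1=u_2=u_3)<1/8$ and that $\mathbf x$ has a finite nonsingular covariance matrix. If $S_n(\hat{\boldsymbol\theta}_n)\le S_n(\boldsymbol\theta_0)$, in particular if $\hat{\boldsymbol\theta}_n$ minimizes $S_n$, then*
$$\hat{\boldsymbol\theta}_n-\boldsymbol\theta_0=O_P(n^{-1/2}).$$

*(c) Replace the normal model by one with arbitrary errors, in which $\mathbf v'\mathbf x$ has a density bounded by $M$ for every unit vector $\mathbf v$. Let $q(\delta)$ be the length of a shortest closed interval containing $u$ with probability at least $1-\delta$. Then, for $0<\epsilon<1/2$,*
$$B(\epsilon)\le\frac{11M}{a}\,\frac{q(\delta)}{\delta}.$$
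*At the normal model, $B(\epsilon)=O\big(\delta^{-1}\sqrt{\log(1/\delta)}\big)$.*

Hence this estimator has explosion rate zero relative to every universally consistent GS-estimator based on pairs with the same breakdown point.

**Remark 2.** Part (b) requires no density, moments, symmetry or unimodality of the errors. S-estimators with an intercept always have $\boldsymbol\theta_0$ as a minimizer, but it need not be the only one. For uniform errors and bounded regressors, for example, the LMS objective is constant near $\boldsymbol\theta_0$.

Our last result shows that larger subsets cannot improve the order in Theorem 4(c). It also shows that the inequality of Theorem 3 cannot hold for all values of $b$ at once.

**Theorem 5.** *Let $m\ge2$, and let $B$ be the maxbias at the normal model for $b=1-2^{-m}$.*

*(a) There is $c>0$, depending on $m$ and $\chi$, such that $B(\epsilon)\ge c\,\delta^{-1}\sqrt{\log(1/\delta)}$ for small $\delta$.*

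*(b) If $\chi$ is continuous and gives a universally consistent estimator for every $b\in(0,1)$, then $B(\epsilon)\ge c\,\delta^{-3/2}$ for some $c>0$ and all small $\delta$.*

## 4 Conclusions

The behavior of the score at zero affects both the global robustness and the consistency of a GS-estimator, and for pairs the two requirements conflict. Flat scores remain a good choice when the errors are known to be unimodal. Otherwise the Welsch score is a natural choice. It is universally consistent, and its explosion constant is within a factor of 2.71 of the best possible for universally consistent estimators based on pairs.

With triples, the conflict disappears at the level of orders of magnitude. Theorems 3 and 4 are not a practical proposal, because the value of $a$ given by our proof is extremely small and the bias bound is proportional to $1/a$. We have not determined the largest admissible $a$, the efficiency of the estimator, or the best constant in (4).

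## Appendix. Proofs.

We use (2) in the form $S(X)=\inf\{s>0:Ek(R/s)>1-b\}$.

**Proof of Lemma 1:** The functions $h$ and $h_j$, $j\ge1$, are continuous and increase strictly from 0 to 1. So the equations (3) have unique solutions.

At $\boldsymbol\theta=\mathbf 0$, counting only the subsets without outliers shows that the scale is at most $S^+$. At any $\boldsymbol\theta$, the clean residuals are $N(0,\sigma^2)$ with $\sigma^2=1+\|\boldsymbol\theta\|^2$. In a subset with $j<m$ clean residuals, condition on the outliers and discard all but one of them. The sets $\{\mathbf v:R(0,\mathbf v)\le r\}$ are convex and symmetric, and translating such a set cannot increase its centered normal probability (Anderson, 1955). Hence the conditional mean of $k(R/s)$ is at most $h_j(s/\sigma)$. The scale is therefore at least $\sigma S^-$, and the upper bound follows.

For the lower bound, take $\boldsymbol\theta^*\neq\mathbf 0$ and $s$ with $S^-(1+\|\boldsymbol\theta^*\|^2)^{1/2}<s<S^+$, and take $0<\rho<1$. Let the outliers be $\mathbf x=MU\boldsymbol\theta^*$, $y=\boldsymbol\theta^{*\prime}\mathbf x$, with $U$ uniform on $[0,1]$. The scale at $\boldsymbol\theta^*$ is then $S^-(1+\|\boldsymbol\theta^*\|^2)^{1/2}$.

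If $\|\boldsymbol\theta\|\le\rho\|\boldsymbol\theta^*\|$, the residual of an outlier has density at most $[M(1-\rho)\|\boldsymbol\theta^*\|^2]^{-1}$. Thus
$$Ek(R/s)\le(1-\epsilon)^mh(s)+\frac{2Is}{M(1-\rho)\|\boldsymbol\theta^*\|^2}<2^{-m}$$
for large $M$, and the scale at $\boldsymbol\theta$ is at least $s$. So $B(\epsilon)\ge\rho\|\boldsymbol\theta^*\|$. Take the supremum over $\rho$ and $\boldsymbol\theta^*$. ∎

For the results on pairs, put $k_t(x)=Ek(x+\sqrt tZ)$ for $t>0$. For a probability measure $\nu$, put
$$\Psi_\nu(t)=\iint k_t(x-x')\,d\nu(x)\,d\nu(x').$$

**Lemma 2.** *Let $m=2$. If $\Psi_\nu(t_2)>\max\{\Psi_\nu(t_1),1-b\}$ for some finitely supported $\nu$ and some $0<t_1<t_2$, then the estimator is not consistent at normal mixtures.*

**Proof:** Choose $w\in(0,1)$ with $w^2\Psi_\nu(t_1)<1-b<w^2\Psi_\nu(t_2)$. Let $\nu'$ be $w\nu$ plus masses $(1-w)/N$ at $M,2M,\dots,NM$. As $M\to\infty$,
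$$\Psi_{\nu'}(t)\to w^2\Psi_\nu(t)+(1-w)^2k_t(0)/N.$$
So $\Psi_{\nu'}(t_1)<1-b<\Psi_{\nu'}(t_2)$ for suitable $N$ and $M$.

Let $u$ have distribution $\nu'*N(0,t_1/2)$, and let $\|\boldsymbol\theta_1-\boldsymbol\theta_0\|^2=(t_2-t_1)/2$. Then $Ek(R)$ equals $\Psi_{\nu'}(t_1)$ at $\boldsymbol\theta_0$ and $\Psi_{\nu'}(t_2)$ at $\boldsymbol\theta_1$. Since $Ek(R/s)$ is continuous in $s$, the scale is greater than 1 at $\boldsymbol\theta_0$ and less than 1 at $\boldsymbol\theta_1$.

For the sample version, note that $Ek[(|u_1-u_2|-\tau\|\mathbf x_1-\mathbf x_2\|)_+]<1-b$ for small $\tau>0$. By the strong law for U-statistics, almost surely for large $n$ we have $S_n\ge1$ on the ball of radius $\tau$ about $\boldsymbol\theta_0$, while $S_n(\boldsymbol\theta_1)<1$. ∎

**Proof of Theorem 1:** (a), (b) We may assume that $\gamma<\infty$. Choose $w\in(0,1)$ with $A=w^2+(1-w)^2>1-b$, taking $w=1/2$ if $b=3/4$. Let $\nu$ have mass $1-w$ at 0 and mass $w$ at $x$. Then
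$$\Psi_\nu(t)=Ak_t(0)+(1-A)k_t(x),$$
which exceeds $1-b$ for all $x$ when $t$ is small. By Lemma 2, $\Psi_\nu(t)\le\Psi_\nu(t_1)$ for $t_1<t$. Letting $t_1\to0$ gives, for almost all $x$,
$$k_t(x)-k(x)\le\frac A{1-A}E\chi(\sqrt tZ).$$

Divide by $t/2$, and let $t\to0$ along a sequence attaining $\gamma$. We obtain $k''\le\Gamma$ in the sense of distributions, where $\Gamma=A\gamma/(1-A)$. Hence $k(x)-\Gamma x^2/2$ agrees almost everywhere with a concave function. By A1 it agrees with it everywhere.

In particular $k$ is locally Lipschitz. At each point of differentiability,
$$0\le k(x+z)\le k(x)+k'(x)z+\Gamma z^2/2\quad\text{for all }z,$$
so that $k'(x)^2\le2\Gamma k(x)$. Therefore $\sqrt k$ is Lipschitz with constant $\sqrt{\Gamma/2}$. As $k$ is not constant, $\gamma>0$. When $b=3/4$ we have $\Gamma=\gamma$.

(c) The first equation in (3) gives $E\chi(\sqrt2Z/S^+)\sim4\delta$ and $S^+\to\infty$. Hence $\liminf4\delta(S^+)^2\ge\gamma$. Since $Ek(Z/s)\sim2\varphi(0)Is$ as $s\to0$, the second equation gives
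$$S^-\sim\frac{\delta}{\varphi(0)(1+2^{-3/2})I}.$$
By Lemma 1,
$$\liminf\delta^{3/2}B(\epsilon)\ge\tfrac12\varphi(0)(1+2^{-3/2})\,I\sqrt\gamma.\tag{6}$$
If $\gamma=\infty$ we are done. Otherwise (b) gives $k(x)\ge(1-|x|\sqrt{\gamma/2})_+^2$, whence $I\sqrt\gamma\ge\sqrt2/3$. The right side of (6) is then greater than 0.127. ∎

**Proof of Theorem 2:** Suppose that $k(x)=E\cos(Wx)$, and let $\phi_X,\phi_Y$ be the characteristic functions of $X$ and $Y$. For $X+Y$,
$$Ek(R/s)=E|\phi_X(W/s)|^2|\phi_Y(W/s)|^2\le E|\phi_X(W/s)|^2,$$
and the right side is the value for $X$. So (i) implies (ii), which implies (iii).

Assume (iii). By Lemma 2, $\Psi_\nu$ is nonincreasing for every finitely supported $\nu$, and by weak approximation for every $\nu$. Write $\Psi_\nu$ in terms of Fourier transforms and differentiate at $t=1$. This gives
$$\int\hat k(\omega)\,\omega^2e^{-\omega^2/2}|\hat\nu(\omega)|^2d\omega\ge0.$$
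Take $\nu$ with density proportional to $\varphi(x/M)(1+\cos\omega_0x)$, where $\omega_0\ne0$. Then $\hat\nu(\omega)$ is proportional to
$$2e^{-M^2\omega^2/2}+e^{-M^2(\omega-\omega_0)^2/2}+e^{-M^2(\omega+\omega_0)^2/2}.$$
Multiply the inequality by $M$ and let $M\to\infty$. The factor $\omega^2$ removes the peak at zero, leaving $\hat k(\omega_0)\ge0$.

An integrable function that is continuous at zero, equals 1 there and has a nonnegative Fourier transform agrees almost everywhere with a characteristic function. By monotonicity, $k$ does so everywhere. This proves (i).

For the Welsch score, $\gamma=1$ is a limit and $I=\sqrt{\pi/2}$. The argument for (6) then gives the stated limit. ∎

**Remark 3.** For Tukey's score, $k''(x)=-6(1-x^2)_+(1-5x^2)$ is continuous. Let $\nu$ be uniform on $\{0,x,2x\}$ with $x^2=3/5$. As $t\to0$,
$$2\Psi_\nu'(t)\to\frac{3(-6)+4(4.8)}9>0,$$
while $\lim\Psi_\nu(t)\ge1/3>1/4$. So Lemma 2 applies with $b=3/4$.

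For the results on triples, let $\eta=10^{-3}$, and let $L$ have density $\lambda(\ell)=e^{1-\ell}$ on $[1,\infty)$. The main step is the following inequality.

**Lemma 3.** *Let $\xi$ have a bounded density $g$, let $\zeta$ have distribution $\mu$, and suppose that $|\xi-\zeta|\le\eta$. Let $0<a\le\eta$, and define*
$$\Delta(\ell)=\int\mu(t,t+\ell]\,[g(t+\ell)-g(t)]^2dt,$$
$$\Lambda=E\int\mu(t+a,t+L-a]\,[g(t+L)-g(t)]^2dt.$$
*Then $E\Delta(L)-\Delta(a)\ge\Lambda/2$.*

**Proof:** Split $(t,t+L]$ into its two end pieces of length $a$ and the middle piece. In the integral over the right end piece, replace $t$ by $t+a-L$. We obtain
$$E\Delta(L)-\Delta(a)=\Lambda-\int\mu(t,t+a]\,f(t)\,dt,\tag{7}$$
where
$$f(t)=[g(t)-g(t+a)]^2-E[g(t)-g(t+L)]^2-E[g(t+a)-g(t+a-L)]^2.$$
We must show that the last integral in (7) is at most $\Lambda/2$.

*Step 1.* For $x\ge z\ge0$ and $c,w\ge0$,
$$w[(x-z)^2-(x-c)_+^2]\le6cN^2,\qquad\text{where } N^2=(x-w)^2+(z-w)^2.\tag{8}$$
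Note that $x-z\le\sqrt2N$. If $z\ge c$, the left side of (8) is not positive. If $w\le2c$, it is at most $4cN^2$. In the remaining case $z<c<w/2$. The bracket is then at most $2c(x-z)$, and $w\le2(w-z)\le2N$. So the left side is at most $4\sqrt2cN^2$.

*Step 2.* Put
$$c(t)=Eg(t+L)+Eg(t+a-L),\qquad O(t)=\int_{|s-t|\le2\eta}[g(t)-g(s)]^2ds.$$
Let $x$ and $z$ be the larger and the smaller of $g(t)$ and $g(t+a)$. By Jensen's inequality, $f(t)\le(x-z)^2-(x-c(t))_+^2$.

Let $w$ be the average of $g$ over $[t-\eta,t+2\eta]$. Since $|\xi-\zeta|\le\eta$, we have $\mu(t,t+a]\le3\eta w$. Jensen's inequality also gives $3\eta N^2\le O(t)+O(t+a)$. Hence, by (8),
$$\int\mu(t,t+a]f(t)dt\le6\int[c(t)+c(t-a)]\,O(t)\,dt.\tag{9}$$

*Step 3.* Define a symmetric weight by $W(t,t')=\lambda(t'-t)\mu(t+a,t'-a]$ for $t<t'$, and put
$$\rho(t)=\int[g(t)-g(t')]^2W(t,t')dt'.$$
Then $\int\rho=2\Lambda$. We claim that, for $|s-t|\le2\eta$ and $\tau\in\{t,t-a\}$,
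$$\int\min\{W(t,t'),W(s,t')\}\,dt'\ge e^{-6\eta}c(\tau).\tag{10}$$

Both $s$ and $t$ are within $3\eta$ of $\tau$ and of $\tau+a$. If $\tau+1\le\xi\le t'-3\eta$, then $t'-\max(s,t)\ge1$ and $\zeta\in(\max(s,t)+a,\,t'-a]$. Therefore
$$\min\{W(t,t'),W(s,t')\}\ge e^{1-t'+\tau-3\eta}\,P(\tau+1\le\xi\le t'-3\eta).$$
The integral of the right side over $t'>\tau$ is $e^{-6\eta}E\lambda(\xi-\tau)=e^{-6\eta}Eg(\tau+L)$. In the same way, the events $t'+3\eta\le\xi\le\tau+a-1$ show that the points $t'<\tau$ contribute at least $e^{-6\eta}Eg(\tau+a-L)$. This proves (10).

Now integrate the inequality
$$[g(t)-g(s)]^2\le2[g(t)-g(t')]^2+2[g(s)-g(t')]^2$$
against the minimum in (10). The result is
$$c(\tau)[g(t)-g(s)]^2\le2e^{6\eta}[\rho(t)+\rho(s)].$$
So the right side of (9) is at most
$$24e^{6\eta}\iint_{|s-t|\le2\eta}[\rho(t)+\rho(s)]\,ds\,dt=384\,\eta\, e^{6\eta}\Lambda\le\Lambda/2.\qquad∎$$

**Lemma 4.** *Let $0<a\le10^{-16}$ and $k=1-\chi_a$. Let $X_1,X_2,X_3$ be independent with distribution $F$, and for $\mathbf v\in\mathbb R^3$ put*
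$$G(\mathbf v)=Ek[R(X_1+v_1,X_2+v_2,X_3+v_3)].$$
*Suppose that $G(\mathbf 0)\ge1/16$, and that for some $x_0$ the intervals $[x_0-T,x_0]$ and $[x_0+1/4,x_0+T]$ each have probability at least $\beta>0$. Then*
$$G(\mathbf 0)-G(\mathbf v)\ge c\min\{R(\mathbf v)^2,1\},$$
*where $c>0$ depends only on $T$ and $\beta$.*

**Proof:** We may assume that $\min v_i=0$ and that $d=R(\mathbf v)>0$. Put $F_i(t)=F(t-v_i)$ and $p_i=F_i(t+\ell)-F_i(t)$. For $r\ge0$ we have
$$(2-a)k(r)=E(L-r)_+-(a-r)_+.$$
Also, $(\ell-R)_+$ is the length of the set of $t$ for which $(t,t+\ell]$ contains all three points. Since $\int p_i^3dt$ does not depend on $v_i$,
$$(2-a)[G(\mathbf 0)-G(\mathbf v)]=ED(L)-D(a),\tag{11}$$
where
$$D(\ell)=\int\Big[\frac{p_1^3+p_2^3+p_3^3}{3}-p_1p_2p_3\Big]dt=\frac16\int(p_1+p_2+p_3)\sum_{i<j}(p_i-p_j)^2dt.$$

*Case $d\le\eta$.* Let $\zeta$ be $X_1$ plus an independently and uniformly chosen coordinate of $\mathbf v$, and let $\mu$ be its distribution. Then $p_1+p_2+p_3=3\mu(t,t+\ell]$.

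If $v_i\neq v_j$, then $g=|F_i-F_j|/|v_i-v_j|$ is the density of $\xi=X_1+V$, where $V$ is independent and uniform between $v_i$ and $v_j$. We have $|\xi-\zeta|\le\eta$, and the pair $(i,j)$ contributes $\frac12(v_i-v_j)^2\Delta(\ell)$ to $D(\ell)$. By Lemma 3, every pair contributes a nonnegative amount to (11). The pair with $|v_i-v_j|=d$ contributes at least $d^2\Lambda/4$.

It remains to bound $\Lambda$ from below. Put
$$J=[x_0-T,x_0+\eta],\qquad M=2|J|/\beta,\qquad J'=[x_0+T+2,\ x_0+T+2+M].$$
The average of $g$ is at least $2/M$ on $J$ and at most $1/M$ on $J'$. On $J\times J'$ the weight $W$ of Lemma 3 is at least $\beta e^{-2T-1-M}$. By Jensen's inequality,
$$\Lambda\ge\beta e^{-2T-1-M}|J|/M.$$

*Case $d>\eta$.* Write $p(t,\ell)=F(t+\ell)-F(t)$ and $\|f\|^3=E\int|f(t,L)|^3dt$. Then
$$\|p\|^3=Ek_0[R(X_1,X_2,X_3)]\ge(2-a)/16,$$
so $\|p\|>0.49$.

Let $N=40000$ and $\bar p(t,\ell)=N^{-1}\sum_{j=0}^{N-1}p(t+jd,\ell)$. For $\ell\ge1$, a point belongs to at most $\ell/d+1\le1001\ell$ of the intervals involved. Hence $\bar p\le1001\ell/N$. Since $\int\bar p\,dt=\ell$ and $EL^3=16$, we get $\|\bar p\|^3\le16(1001/N)^2$, so $\|\bar p\|<0.22$. By the triangle inequality,
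$$\tfrac14\le\|p-\bar p\|\le\tfrac N2\|p-p(\cdot+d,\cdot)\|.$$
As $p_1+p_2+p_3\ge|p_i-p_j|$, it follows that
$$ED(L)\ge\tfrac16\|p-p(\cdot+d,\cdot)\|^3\ge\tfrac16(2N)^{-3}>3\cdot10^{-16}.$$
On the other hand, $D(a)\le\int p(t,a)dt=a$. So (11) is at least $2\cdot10^{-16}$. ∎

**Proof of Theorem 3:** There is nothing to prove if $S(X)=0$ or if $Y$ is constant. Otherwise, rescale so that $S(X)=1$. By continuity, $G(\mathbf 0)=1/8$.

Since $k(1)>1/2$, the support of $X$ has diameter greater than 1. So Lemma 4 applies. For independent copies $Y_i$ of $Y$ it gives
$$Ek[R(X_1+Y_1,X_2+Y_2,X_3+Y_3)]=EG(Y_1,Y_2,Y_3)<1/8.$$
By continuity in $s$, $S(X+Y)>1$. ∎

**Proof of Theorem 4:** Take $\boldsymbol\theta_0=\mathbf 0$. Let $R_{\boldsymbol\theta}$ be the range of three residuals, let $\Psi(\boldsymbol\theta,s)=Ek(R_{\boldsymbol\theta}/s)$, and let $\Psi_n$ be the corresponding U-statistic.

(a) As $s\to0$, $\Psi(\mathbf 0,s)\to P(u_1=u_2=u_3)$. If this limit is less than $1/8$, then $s_0=S(u)>0$. Now apply Theorem 3.

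(b) The support of $u/s_0$ has diameter greater than 1. So Lemma 4 applies to $u/s$, with common $T$ and $\beta$, for all $s$ in a neighborhood of $s_0$. The function $E\min\{[\mathbf v'(\mathbf x_1-\mathbf x_2)]^2,1\}$ is continuous and positive on the unit sphere. Hence there is $c>0$ such that, for these $s$ and all $\boldsymbol\theta$,
$$\Psi(\mathbf 0,s)-\Psi(\boldsymbol\theta,s)\ge c\min\{\|\boldsymbol\theta\|^2,1\}.\tag{12}$$

Next consider the sets of ordered triples for which $R_{\boldsymbol\theta}\le z$, the largest residual has index $i$, and the smallest has index $j$. Ties are broken by taking the first index. Each set is defined by a bounded number of inequalities that are affine in $(\boldsymbol\theta,z)$, so these sets form a Vapnik–Chervonenkis class $\mathcal A$.

For a square integrable $f$, the expected supremum over $A\in\mathcal A$ of a centered mean of $N$ i.i.d. copies of $f1_A$ is $O(N^{-1/2})$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). A U-statistic of order three is an average of such means with $N=\lfloor n/3\rfloor$ (Hoeffding, 1963). It therefore satisfies the same bound.

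The function $k$ and its left derivative $k'$ are integrals of the indicators $1\{r\le z\}$ against finite signed measures in $z$. Taking $f=1$ gives
$$\sup_{\boldsymbol\theta,s}|\Psi_n-\Psi|=O_P(n^{-1/2}).\tag{13}$$
Moreover,
$$k(R_{\boldsymbol\theta}/s)-k(R_{\mathbf 0}/s)=-\frac1s\int_0^1k'(R_{t\boldsymbol\theta}/s)\,\boldsymbol\theta'(\mathbf x_i-\mathbf x_j)\,dt,$$
where $i$ and $j$ are the extreme indices at $t\boldsymbol\theta$. Take for $f$ the coordinates of $\mathbf x_i-\mathbf x_j$, and combine with (13). Uniformly in $\boldsymbol\theta$ and in $s$ near $s_0$,
$$|(\Psi_n-\Psi)(\boldsymbol\theta,s)-(\Psi_n-\Psi)(\mathbf 0,s)|\le\min\{\|\boldsymbol\theta\|,1\}\,O_P(n^{-1/2}).\tag{14}$$

Let $\hat s=S_n(\hat{\boldsymbol\theta}_n)$. The function $\Psi(\mathbf 0,\cdot)$ is strictly increasing near $s_0$, because $k$ is strictly decreasing on $[a,\infty)$. For $s>s_0$, (13) gives $\hat s\le S_n(\mathbf 0)\le s$ with probability tending to one. For $s<s_0$ close to $s_0$, (12) and (13) give $\sup_{\boldsymbol\theta}\Psi_n(\boldsymbol\theta,s)<1/8$, and hence $\hat s\ge s$, with probability tending to one. Thus $\hat s\to s_0$ in probability.

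When $\hat s>0$, continuity gives $\Psi_n(\hat{\boldsymbol\theta}_n,\hat s)=1/8\ge\Psi_n(\mathbf 0,\hat s)$. By (12) and (14),
$$c\min\{\|\hat{\boldsymbol\theta}_n\|^2,1\}\le\min\{\|\hat{\boldsymbol\theta}_n\|,1\}\,O_P(n^{-1/2}),$$
which proves (b).

(c) At $\boldsymbol\theta=\mathbf 0$, an interval of length $q(\delta)$ contains the residual with probability at least $(1/2+\delta)(1-\delta)>1/2$. So $P(R_{\mathbf 0}\le q(\delta))>1/8$, and the scale is at most $q(\delta)/a$.

At $\boldsymbol\theta\neq\mathbf 0$, a clean residual has density at most $M/\|\boldsymbol\theta\|$. Hence
$$Ek(R_{\boldsymbol\theta}/s)\le\epsilon^3+2IMs/\|\boldsymbol\theta\|.$$
Since $I<1.3$ and $1/8-\epsilon^3\ge\delta/4$, the scale is at least $\delta\|\boldsymbol\theta\|/(11M)$. Comparing the two bounds proves the inequality. For normal errors, $q(\delta)\le2\sqrt{2\log(1/\delta)}$. ∎

**Proof of Theorem 5:** (a) The first equation in (3) gives
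$$E\chi(\sqrt2Z/S^+)\le1-h(S^+)\le2m\delta.\tag{15}$$
Since $\chi(x_0)>0$ for some $x_0$, the normal tail gives $S^+\ge c\sqrt{\log(1/\delta)}$. The second equation in (3) gives
$$m(1-\epsilon)\epsilon^{m-1}h_1(S^-)\le2^{-m}-\epsilon^m=O(\delta).$$
As $h_1(s)\sim2\varphi(0)Is$, we get $S^-=O(\delta)$. Now apply Lemma 1.

(b) By Theorem 1 we may assume that $m\ge3$. Define the multilinear form
$$Q(\nu_1,\dots,\nu_m)=\int k(R)\,d\nu_1\cdots d\nu_m.$$
Since $b$ is arbitrary and $k$ is continuous, adding independent noise cannot increase $Ek(R)$. Take noise equal to $z$ with a probability tending to zero, and equal to 0 otherwise. The first order term gives
$$Q(F^z,F,\dots,F)\le Q(F,\dots,F),$$
where $F^z$ is the translate of $F$ by $z$. By homogeneity this holds for every finite measure $F$.

Let $\nu$ and $\nu'$ be finitely supported measures. Let $F$ consist of alternate translates of $\nu$ and $\nu'$ by $z,2z,\dots,2Nz$. Let $z\to\infty$, divide by $N$, and let $N\to\infty$. We obtain
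$$Q(\nu-\nu',\nu,\dots,\nu)-Q(\nu-\nu',\nu',\dots,\nu')\ge0.$$

Write $e_x$ for the unit mass at $x$. For a finitely supported signed measure $\sigma$, take $\nu=e_0+t\sigma^+$ and $\nu'=e_0+t\sigma^-$. The left side is then $(m-1)t^2Q(\sigma,\sigma,e_0,\dots,e_0)+O(t^3)$. So the kernel $k[R(0,x,x')]$ is positive semidefinite. The Cauchy–Schwarz inequality for $e_0-e_x$ and $e_{-z}$ gives
$$[k(z)-k(z+x)]^2\le\chi(x)\qquad\text{for } x,z\ge0.$$

Choose $z_0$ with $k(z_0)\le1/2$, and let $0<x\le z_0$. One of the first $\lceil z_0/x\rceil$ differences $k(jx)-k(jx+x)$, $j\ge0$, is at least $x/(4z_0)$. Hence $\chi(x)\ge x^2/(16z_0^2)$. By (15), $S^+\ge c\,\delta^{-1/2}$. Since $S^-=O(\delta)$, Lemma 1 gives the result. ∎
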